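\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\free}{A_{\mathrm{Free}}}
\newcommand{\van}{A_{\mathrm{Vanilla}}}
\newcommand{\hmax}{h_{\max}}

\title{Sharp Generalization Exponents in Free Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free adversarial training replays every mini-batch $m$ times and updates the weights and the perturbations together. For smooth nonconvex-nonconcave losses, Cheng, Fu and Farnia bounded its robust generalization gap after $N$ mini-batches by $O(N^{\lambda/(\lambda+1)}/n)$, where $n$ is the sample size and $\lambda$ is exponential in $m$. Under the same assumptions, we obtain a strictly smaller $\lambda$ for every $m\ge2$. We also prove lower bounds on the generalization gap itself. The best possible $\lambda$ has a threshold at $\varepsilon\psi\beta=1$, where $\varepsilon$ is the attack radius, $\beta$ the smoothness constant, and $1/\psi$ the assumed lower bound on the attack gradient. Below the threshold, $\lambda$ is bounded in $m$, and for $\varepsilon\psi\beta\le1/5$ it is exactly the value for ordinary SGD. Above the threshold, exponential growth in $m$ is unavoidable. There we find the optimal $\lambda$ up to a constant factor for small attack steps, and exactly for large $\psi$ and attack steps of length at most $\varepsilon$. As a consequence, there are problems on which free adversarial training has a constant generalization gap while vanilla adversarial training, with exact attacks and the same learning rates, has a vanishing one.
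\end{abstract}

\section{Introduction}

Adversarial training (AT) \cite{madry} protects a classifier against small input perturbations by fitting it to perturbed examples. The resulting models are often much more robust on their training set than on fresh data \cite{rice}. Since AT is a min-max problem, the size of this gap may depend on how the two players are updated. Vanilla AT solves the inner maximization before each weight update. Free AT \cite{shafahi} takes $m$ simultaneous descent-ascent iterations on each mini-batch.

Cheng, Fu and Farnia \cite{cheng} compared the two methods through algorithmic stability. They consider a $\beta$-smooth loss, an $\mathcal L_2$ attack of radius $\varepsilon$ with learning rate $\alpha_\delta$, attack gradients of norm at least $1/\psi$, and a weight step size of at most $c/(mt)$ on the $t$-th mini-batch. Their main result \cite[Theorem 4]{cheng} bounds the gap of free AT after $N$ mini-batches by
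\begin{equation}\label{eq:old}
O\Big(N^{\frac{\lambda_{\rm Free}}{\lambda_{\rm Free}+1}}\big/n\Big),\qquad
\lambda_{\rm Free}=\beta c\,\big(1+\beta c/m+\alpha_\delta\varepsilon\psi\beta\big)^{m-1}.
\end{equation}
As $m$ grows, the exponent quickly approaches that of the trivial bound $O(N/n)$. Their comparison favors free AT. They point out that it rests on upper bounds, and leave the actual gap for future work.

In this work, we ask which exponent is the true one. The proof of \eqref{eq:old} gives up two things. It lets the weight gradient and the attack gradient each use the whole smoothness constant, although they have to share it. It also treats the projection onto the perturbation ball as merely nonexpansive, although an ascending attack presses against the boundary, where the projection contracts. We account for both effects, and then build losses that attain the resulting exponents. With $\theta:=\varepsilon\psi\beta$, our contributions are the following.
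\begin{itemize}
\item We prove a bound for free AT whose exponent is strictly smaller than that of \eqref{eq:old} whenever $m\ge2$. For $\theta<1$, the exponential dependence on $m$ disappears.
\item We prove lower bounds on the actual generalization gap. They show that the threshold $\theta=1$ is sharp, and they identify the optimal exponent exactly in two regimes.
\item We show that the assumption on the attack gradient cannot be dropped.
\item We show that for $\theta>1$ and large $m$, vanilla AT generalizes strictly better than free AT in the worst case.
\end{itemize}

\section{Related Work}

\textbf{Generalization in Adversarial Training:}
Stability bounds for vanilla AT were proved in \cite{xing,xiao22}. Xiao et al.\ \cite{xiao24} used the weak convexity of the adversarial loss to design a different, uniformly stable algorithm. Tian and Mao \cite{tian} bounded the gap in terms of the expansiveness of the attack, and showed that PGD-like attacks can be poor in this respect. A lower bound on the attack gradient, and a geometric dependence on the number of attack iterations, already appear in the margin bounds of \cite{fzt}. For free AT itself, \eqref{eq:old} is the best bound we know of, and we know of no earlier lower bound for $m\ge2$.

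\textbf{Uniform Stability:}
The framework is due to Bousquet and Elisseeff \cite{be}. Hardt, Recht and Singer \cite{hrs} proved the rate $T^{\beta c/(\beta c+1)}/n$ for $T$ steps of nonconvex SGD. We use their coupling and their observation that the replaced sample is usually first drawn late. Our bound for vanilla AT also uses the squared-distance recursion of Bassily et al.\ \cite{bassily}. Zhang et al.\ \cite{zhang} gave stability lower bounds for smooth losses. They also state an upper bound $O(T^{\beta c}\log n/n^{1+\beta c})$ for $T>n$. We do not use it: as stated, it is incompatible with the case $m=b=1$, $T=2n$ of our construction, whose gap comes from the samples drawn earliest. Storing the training set in the iterates is a known way to prove lower bounds in convex optimization \cite{amir,ssk}. Our encoding uses the product feature map of \cite{stoudenmire}.

\textbf{Generalization in Minimax Learning:}
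Simultaneous descent-ascent was analyzed in \cite{fo,lei}, and \cite{lei} also covers weakly-convex-weakly-concave objectives. These works do not treat the normalized, restarted ascent of free AT. Our threshold has a counterpart in optimization: on a ball, gradient methods converge quickly when the gradient norm exceeds the radius times the smoothness constant \cite{bpt}.

\section{Preliminaries}

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathcal D$. Let $h(w,\delta;z)$ be the loss of the weights $w$ on the sample $z$ perturbed by $\delta$. The weights range over a Euclidean space $W$, and $\Delta=\{\delta:\|\delta\|\le\varepsilon\}$. Vector norms are Euclidean and matrix norms are spectral. Define
\[
\hmax(w;z)=\max_{\delta\in\Delta}h(w,\delta;z),\qquad
R(w)=\E_{z\sim\mathcal D}\hmax(w;z),\qquad
R_S(w)=\frac1n\sum_{j=1}^n\hmax(w;z_j).
\]
The expected generalization gap of a randomized algorithm $A$ is $\gen(A)=\E_{S,A}[R(A(S))-R_S(A(S))]$.

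\subsection{Adversarial Training}

We study Algorithms 1 and 2 of \cite{cheng}. Both start from weights independent of $S$. At each step $t$ they draw a fresh, uniformly random set $B_t$ of $b$ indices.

Vanilla AT, denoted $\van$, runs for $T$ steps. It picks $\delta_j\in\arg\max_{\delta\in\Delta}h(w,\delta;z_j)$ for $j\in B_t$ and sets
\begin{equation}\label{eq:w}
w\leftarrow w-\frac{\alpha_{w,t}}b\sum_{j\in B_t}\nabla_wh(w,\delta_j;z_j).
\end{equation}
Free AT, denoted $\free$, runs for $N=T/m$ steps. At each step it draws the $\delta_j$ independently and uniformly from $\Delta$, and then performs $m$ iterations. An iteration applies \eqref{eq:w} and, simultaneously,
\begin{equation}\label{eq:delta}
\delta_j\leftarrow\mathcal P_\Delta\Big(\delta_j+\alpha_\delta\,\varepsilon\,\frac{\nabla_\delta h(w,\delta_j;z_j)}{\|\nabla_\delta h(w,\delta_j;z_j)\|}\Big),
\end{equation}
where $\mathcal P_\Delta$ is the Euclidean projection. We abbreviate $a:=\alpha_\delta>0$, so an attack step has length $a\varepsilon$.

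\section{Stability and Generalization in Adversarial Training}

\begin{definition}
An algorithm $A$ is $\epsilon$-uniformly stable if $\E_A[\hmax(A(S);z)-\hmax(A(S');z)]\le\epsilon$ for every $z$ and all datasets $S,S'$ that differ in one position.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.2]{hrs}}, applied to $\hmax$]\label{thm:stab}
An $\epsilon$-uniformly stable algorithm satisfies $|\gen(A)|\le\epsilon$.
\end{theorem}

The proof only compares $S$ with datasets obtained by redrawing one sample from $\mathcal D$, so stability for almost all such pairs is enough. The following are the hypotheses of \cite[Theorem 4]{cheng}.

\begin{assumption}\label{a1}
For every $z$, the loss takes values in $[0,1]$ on $W\times\Delta$. It is $L$-Lipschitz in $(w,\delta)$ and $L_w$-Lipschitz in $w$.
\end{assumption}

\begin{assumption}\label{a2}
For every $z$, the full gradient $(\nabla_wh,\nabla_\delta h)$ is $\beta$-Lipschitz in $(w,\delta)$ on $W\times\Delta$.
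\end{assumption}

\begin{assumption}\label{a3}
With probability one, every attack gradient used in \eqref{eq:delta} has norm at least $1/\psi$.
\end{assumption}

\section{Sharp Generalization Bounds for Free AT}

We first give a bound for vanilla AT, which serves as a benchmark, and then upper and lower bounds for free AT. No convexity or concavity is assumed. The proofs are in Appendices \ref{app:van}, \ref{app:upper} and \ref{app:lower}.

\begin{theorem}[Generalization bound of $\van$]\label{thm:van}
Under Assumptions \ref{a1} and \ref{a2}, if $\alpha_{w,t}\le c/t$, then
\[
|\gen(\van)|\le\frac bn\sum_{t=1}^T\min\Big\{1,\frac{5cL_w^2}{\sqrt t}\Big(\frac Tt\Big)^{\beta c}\Big\}
=O\Big(\frac{T^{\lambda_V/(\lambda_V+1)}\log T}{n}\Big),\qquad\lambda_V:=\max\{1,2\beta c\}.
\]
\end{theorem}

This bound vanishes for some $T$ polynomially larger than $n$, whereas the bound $O((T/n)^{\beta c/(\beta c+1)})$ of \cite[Theorem 2]{cheng} requires $T=o(n)$.

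For free AT we use the notation
\[
\theta=\varepsilon\psi\beta,\qquad\kappa=a\theta,\qquad\mu=\frac a{1+a},\qquad\nu=\frac{1+\kappa}{1+a}=1+\mu(\theta-1).
\]
The next quantity measures how much one step can separate two runs.

\begin{definition}[Replay gain]\label{def:gain}
Let $r=(r_0,\dots,r_{m-1})\in(0,1]^m$. Nonnegative numbers $u_i,s_i,v_i$ are \emph{$r$-feasible} if
\begin{equation}\label{eq:feas}
v_0=0,\qquad v_{i+1}\le r_i(v_i+\kappa s_i),\qquad u_i^2+s_i^2\le1+v_i^2\qquad(0\le i<m).
\end{equation}
Let $\Gamma(r)$ be the maximum of $\frac1m\sum_{i<m}u_i$ over all $r$-feasible numbers, and let $\Gamma_m=\Gamma(1,\dots,1)$.
\end{definition}

Here $v_i$ stands for the distance between two perturbations, relative to the distance between the weights. The numbers $u_i$ and $s_i$ stand for the differences of the weight gradients and of the attack gradients, and $r_i$ for the contraction due to the projection. Lemma \ref{lem:gain} shows that
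\begin{equation}\label{eq:Gm}
\max\Big\{1,\frac{\kappa(1+\kappa)^{m-2}}m\Big\}\le\Gamma_m\le\frac1m\sum_{i<m}(1+\kappa)^i=\frac{(1+\kappa)^m-1}{m\kappa}.
\end{equation}

\begin{theorem}[Generalization bound of $\free$]\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a3}, if $\alpha_{w,t}\le c/(mt)$, then
\begin{equation}\label{eq:main}
|\gen(\free)|\le\frac bn\Big[t_0+\Big(1+\frac1\lambda\Big)\Big(\frac{2cL_w^2}b\Big)^{\frac1{\lambda+1}}N^{\frac\lambda{\lambda+1}}\Big],\qquad\lambda=\beta c\,\Gamma,
\end{equation}
holds with $\Gamma=\Gamma_m$ and $t_0=1$.

Suppose also that $\sigma:=\min\{\theta,\kappa/2\}<1$, and put $\Sigma=(2.4+4\theta)/(1-\sigma)$. Then \eqref{eq:main} also holds with $t_0=\lceil10c\beta\psi L_w\rceil$ and
\begin{equation}\label{eq:cases}
\Gamma=\begin{cases}
1&\text{if }\theta\le1/5,\\[1mm]
\Big(1+e^{4\Sigma}\big/\max\{1,\mu m(1-\theta^2)\}\Big)^{1/2}&\text{if }1/5<\theta\le1,\\[2mm]
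1+\dfrac{e^\Sigma\theta}{\mu(\theta-1)^2}\cdot\dfrac{\nu^m}m&\text{if }\theta>1.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq:Gm}, $\beta c\Gamma_m<\lambda_{\rm Free}$ for every $m\ge2$, and $\lambda_{\rm Free}/(\beta c\Gamma_m)\ge m\kappa/(1+\kappa)$. When $\theta<1$ or $\kappa<2$, \eqref{eq:cases} improves on $\lambda_{\rm Free}$ by a factor exponential in $m$. For example, take $\beta c=a=1$, $\theta=1/5$ and $m=10$. Then \eqref{eq:old} gives about $N^{0.91}/n$, while Theorem \ref{thm:upper} gives $N^{1/2}/n$.
\end{remark}

A lower bound on stability would not show that these rates are optimal, since an unstable algorithm may still generalize. The next theorem bounds the gap itself.

\begin{theorem}[Lower bound on the generalization gap of $\free$]\label{thm:lower}
Fix positive parameters $L,L_w,\beta,\varepsilon,\psi,c,a,m,b$ with $\psi>\max\{1/L,2\varepsilon\}$, and let $\alpha_{w,t}=c/(mt)$. Put
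\[
\Gamma_-=\max\{1,\ \mu\theta\,\nu^{m-2}/m\}.
\]
For every $0<\lambda<\beta c\,\Gamma_-$ there are $c_0>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $n\ge b$, some loss, distribution and initial weights satisfy Assumptions \ref{a1}--\ref{a3} and give
\[
\gen(\free)\ge c_0\min\big\{1,\ N^{\frac\lambda{\lambda+1}}/n\big\}.
\]
Moreover, there is an absolute constant $K$ such that the same holds with $\Gamma_-=\Gamma_m$ whenever
\begin{equation}\label{eq:large}
a\le1\qquad\text{and}\qquad\psi\ge K\max\{1/L,\ \varepsilon,\ 1/(a\varepsilon\beta)\}.
\end{equation}
\end{theorem}

The condition $\psi>\max\{1/L,2\varepsilon\}$ says that a linear function of slope $1/\psi$ on $\Delta$ fits strictly within Assumption \ref{a1}. Our losses satisfy $\|\nabla_\delta h\|\ge1/\psi$ on all of $W\times\Delta$.

For parameters as in Theorem \ref{thm:lower}, let $\lambda^*$ be the infimum of all $\lambda$ for which $\gen(\free)\le CN^{\lambda/(\lambda+1)}/n$ holds for all $N$, all $n$ and all problems satisfying the assumptions, with $C$ depending only on $\lambda$ and the parameters. Theorems \ref{thm:upper} and \ref{thm:lower} give the following.

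\begin{corollary}[Optimal exponent]\label{cor:opt}
With implied constants depending only on $a$ and $\theta$,
\[
\frac{\lambda^*}{\beta c}=\begin{cases}
1&\text{if }\theta\le1/5,\\
1+O(1/m)&\text{if }\theta<1,\\
\Theta(1)&\text{if }\theta=1\text{ and }\kappa<2,\\
\Theta(\nu^m/m)&\text{if }\theta>1\text{ and }\kappa<2,\\
\Gamma_m&\text{if \eqref{eq:large} holds.}
\end{cases}
\]
For every $\theta>1$ and every $a$, $\lambda^*$ grows exponentially in $m$. In particular, for $a<2$, $\lambda^*$ is bounded in $m$ if and only if $\varepsilon\psi\beta\le1$.
\end{corollary}

\begin{remark}
For $m\ge2$ we have $\Gamma_-\to\infty$ as $\psi\to\infty$. Hence Assumptions \ref{a1} and \ref{a2} alone imply no bound $O(N^{1-\eta}/n)$ with $\eta>0$. The bound $bN/n$ holds for any method that reads $N$ random mini-batches, so without Assumption \ref{a3} the trivial exponent is optimal.
\end{remark}

We can now compare the two algorithms. Take $\lambda\in(\lambda_V,\beta c\Gamma_-)$ and $N=\lceil n^{1+1/\lambda}\rceil$ in Theorem \ref{thm:lower}. The learning rate of $\free$ in its $j$-th iteration overall is at most $c/j$. So Theorem \ref{thm:van} applies to $\van$ with the same $T=mN$ learning rates, and its bound tends to zero.

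\begin{corollary}[Separation]
Suppose $\beta c\,\Gamma_->\max\{1,2\beta c\}$, which holds for every $\theta>1$ once $m$ is large. Then there is a sequence of problems indexed by $n$, all satisfying Assumptions \ref{a1}--\ref{a3} with the same constants, on which
\[
\gen(\free)=\Omega(1)\qquad\text{and}\qquad|\gen(\van)|\le n^{-\Omega(1)}.
\]
Both algorithms use the same number of weight updates and the same learning rates.
\end{corollary}

\begin{remark}
This is a worst-case statement about exact inner maximization. It does not contradict the experiments of \cite{cheng}, which use PGD attacks and particular networks. It shows that the advantage of free AT observed there does not follow from Assumptions \ref{a1}--\ref{a3} alone.
\end{remark}

\section{Conclusion}

We lowered the generalization exponent of free AT and proved matching lower bounds in several regimes. When $\varepsilon\psi\beta<1$, the projection offsets the sensitivity of the attack, and the exponent stays bounded however often a mini-batch is replayed. When $\varepsilon\psi\beta>1$, replay can amplify this sensitivity exponentially and make free AT generalize worse than vanilla AT.

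Some questions remain. If $\theta\ge1$, $\kappa\ge2$ and \eqref{eq:large} fails, we only know that $\Gamma_-\le\lambda^*/(\beta c)\le\Gamma_m$. Our lower bounds determine exponents, so they leave a factor $N^{o(1)}$ open. They also use synthetic losses in very high dimension, and better rates may hold for specific architectures. Like the theory in \cite{cheng}, ours covers $\mathcal L_2$ attacks only.

\appendix
\section{Proofs of the Generalization Bounds}

For the upper bounds, we run the algorithm on datasets $S,S'$ that differ in one position, with the same initial weights, mini-batches and initial perturbations. Primes refer to the second run. Let $d_t$ be the distance between the weights after step $t$. Let $I_t$ indicate that $B_t$ contains the differing position, so $\E I_t=b/n$.

\begin{lemma}\label{lem:visit}
Suppose $\|A(S)-A(S')\|\le\sum_{t:I_t=1}M_t$ almost surely, for deterministic $M_t\in[0,\infty]$. Then $|\gen(A)|\le\frac bn\sum_t\min\{1,L_wM_t\}$.
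\end{lemma}
\begin{proof}
As a maximum of $L_w$-Lipschitz functions, $\hmax$ is $L_w$-Lipschitz, and it takes values in $[0,1]$. So the two losses at any $z$ differ by at most $\sum_tI_t\min\{1,L_wM_t\}$. Take expectations and apply Theorem \ref{thm:stab}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:van}}\label{app:van}

Fix a sample. Let $g=\nabla_wh(w,\delta)$ and $g'=\nabla_wh(w',\delta')$, where $\delta,\delta'$ are maximizers at $w,w'$. Smoothness gives
\[
\hmax(w')\ge h(w',\delta)\ge\hmax(w)+\langle g,w'-w\rangle-\tfrac\beta2\|w-w'\|^2.
\]
Adding the symmetric inequality yields $\langle g-g',w-w'\rangle\ge-\beta\|w-w'\|^2$. Also $\|g-g'\|\le2L_w$. We expand the square for the common samples and use the triangle inequality for the differing one:
\[
d_t\le\sqrt{e^{2\beta c/t}d_{t-1}^2+(2cL_w/t)^2}+2cL_wI_t/t.
\]
Let $\tau$ be the first step with $I_\tau=1$. The runs agree before that step, and $d_T=0$ if there is none. Put $P_t=\prod_{l=t+1}^Te^{\beta c/l}\le(T/t)^{\beta c}$. Multiply the recursion by $P_t$ and use $\sqrt{(x+y)^2+z^2}\le\sqrt{x^2+z^2}+y$ for $y\ge0$. By induction,
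\[
d_T\le2cL_w\Big[\Big(\sum_{t=\tau}^T\frac{P_t^2}{t^2}\Big)^{1/2}+\sum_t\frac{I_tP_t}t\Big]
\le5cL_w\sum_t\frac{I_t}{\sqrt t}\Big(\frac Tt\Big)^{\beta c},
\]
since $P_t$ decreases and $\sum_{t\ge\tau}t^{-2}\le2/\tau$. Lemma \ref{lem:visit} gives the stated sum. If $\beta c\le1/2$, its terms are $O(\sqrt T/t)$. If $\beta c>1/2$, split it at $t=T^{2\beta c/(2\beta c+1)}$; both parts are at most of that order. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix a step $t$ and an index $j\in B_t$ other than the differing position. Let $w_i$ be the weights and $\varepsilon x_i$ the perturbation of sample $j$ after $i$ iterations. Let $\hat g_i$ be the unit attack direction. Then \eqref{eq:delta} reads
\[
x_{i+1}=(x_i+a\hat g_i)/\rho_i,\qquad\rho_i=\max\{1,\|x_i+a\hat g_i\|\}.
\]
Define $r^{(j)}\in(0,1]^m$ by $r^{(j)}_i=(\rho_i\rho_i')^{-1/2}$.

\begin{lemma}[Step-wise Growth Lemma of $\free$]\label{lem:growth}
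If $\Gamma(r^{(j)})\le\Gamma$ for all such $j$, then
\[
d_t\le e^{\beta c\Gamma/t}\Big(d_{t-1}+I_t\frac{2cL_w}{bt}\Big).
\]
\end{lemma}
\begin{proof}
For vectors $X,X'$ and positive numbers $\rho,\rho'$,
\[
\|\rho X-\rho'X'\|^2-\rho\rho'\|X-X'\|^2=(\rho-\rho')(\rho\|X\|^2-\rho'\|X'\|^2).
\]
The right side is nonnegative for unit vectors. So normalization is $\psi$-Lipschitz on vectors of norm at least $1/\psi$. It is also nonnegative for $(X,\rho)=(x_{i+1},\rho_i)$ and $(X',\rho')=(x'_{i+1},\rho'_i)$, because $\rho_i>\rho_i'$ forces $\|x_{i+1}\|=1$, and symmetrically. So the projection contracts the distance by the factor $r_i^{(j)}$.

At iteration $i$, let $\beta A_{ij}$ be the distance between the two weight gradients of sample $j$, let $\beta B_{ij}$ be that between its attack gradients, and let $V_{ij}$ be that between its perturbations. We have shown that
\begin{equation}\label{eq:V}
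V_{0j}=0,\qquad V_{i+1,j}\le r_i^{(j)}(V_{ij}+\kappa B_{ij}).
\end{equation}
Define a nondecreasing sequence by
\[
U_0=d_{t-1}+I_t\frac{2cL_w}{bt},\qquad U_{i+1}=U_i+\frac{\alpha_{w,t}\beta}b\sum_jA_{ij}.
\]
Over the whole step, the differing sample adds at most $2m\alpha_{w,t}L_wI_t/b$ to the distance between the weights. Hence $\|w_i-w_i'\|\le U_i$, and Assumption \ref{a2} gives
\begin{equation}\label{eq:share}
A_{ij}^2+B_{ij}^2\le U_i^2+V_{ij}^2.
\end{equation}
If $U_0=0$, the runs agree throughout the step. Otherwise \eqref{eq:V}, \eqref{eq:share} and $U_{i+1}\ge U_i$ show that $(u_i,s_i,v_i)=(A_{ij},B_{ij},V_{ij})/U_i$ is $r^{(j)}$-feasible. Thus $\sum_iA_{ij}/U_i\le m\Gamma$ for each $j$, and
\[
d_t\le U_m=U_0\prod_{i<m}\Big(1+\frac{\alpha_{w,t}\beta}b\sum_j\frac{A_{ij}}{U_i}\Big)\le U_0e^{\beta c\Gamma/t}.\qedhere
\]
\end{proof}

The strongest possible contraction is $1/(1+a)$. The next lemma shows that the total shortfall from it is bounded independently of $m$. The reason is that each shortfall forces the attack to increase the loss.

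\begin{lemma}[Projection Lemma]\label{lem:proj}
Suppose $\sigma<1$ and $t\ge10c\beta\psi L_w$. Then $r=r^{(j)}$ satisfies
\begin{equation}\label{eq:short}
(1+a)r_i\le1+\eta_i\quad\text{for some }\eta_i\ge0\text{ with }\sum_{i<m}\eta_i\le\Sigma.
\end{equation}
\end{lemma}
\begin{proof}
Consider one run. Put $D_i=x_{i+1}-x_i$ and $\gamma_i=\langle\hat g_i,D_i\rangle$. We have
\begin{equation}\label{eq:id}
a\hat g_i=D_i+(\rho_i-1)x_{i+1}.
\end{equation}
The inner product of \eqref{eq:id} with $\hat g_i$ gives $a\le\gamma_i+\rho_i-1$. Since $1\le\rho_i\le1+a$, it follows that
\begin{equation}\label{eq:rho}
\gamma_i\ge0,\qquad(1+a)/\rho_i\le1+\gamma_i.
\end{equation}
If $\rho_i>1$, then $\|x_{i+1}\|=1\ge\|x_i\|$, and so $\langle x_{i+1},D_i\rangle\ge\|D_i\|^2/2$. The inner product of \eqref{eq:id} with $D_i$ therefore gives $a\gamma_i\ge(1+\rho_i)\|D_i\|^2/2$ in all cases. As $1+\rho_i\ge\max\{2,a\}$, we get $\|D_i\|^2\le\min\{a,2\}\gamma_i$.

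On the unit ball, let $f_i(x)=(\psi/\varepsilon)h(w_i,\varepsilon x;z_j)$. Each $f_i$ is $\theta$-smooth, and $g_*:=\min_{i<m}\|\nabla f_i(x_i)\|\ge1$. Hence
\begin{equation}\label{eq:ascent}
f_i(x_{i+1})-f_i(x_i)\ge g_*\gamma_i-\tfrac\theta2\|D_i\|^2\ge(g_*-\sigma)\gamma_i.
\end{equation}
The weights move slowly: $\sup\|\nabla f_l-\nabla f_{l-1}\|\le\psi\beta L_wc/(mt)\le0.1/m$. In particular $\sup\|\nabla f_0\|\le g_*+2\theta+0.1$. Summing by parts,
\begin{align*}
\sum_{i<m}\big(f_i(x_{i+1})-f_i(x_i)\big)
&=f_0(x_m)-f_0(x_0)+\sum_{l=1}^{m-1}\big((f_l-f_{l-1})(x_m)-(f_l-f_{l-1})(x_l)\big)\\
&\le2(g_*+2\theta+0.1)+0.2.
\end{align*}
With \eqref{eq:ascent}, this gives $\sum_i\gamma_i\le(2g_*+4\theta+0.4)/(g_*-\sigma)\le\Sigma$, because the ratio decreases in $g_*$. Finally, $r_i\le(1/\rho_i+1/\rho_i')/2$, so \eqref{eq:rho} gives \eqref{eq:short} with $\eta_i=(\gamma_i+\gamma_i')/2$.
\end{proof}

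\begin{lemma}[Bounds on the replay gain]\label{lem:gain}
\begin{enumerate}
\item[(i)] Always $\Gamma(r)\le\Gamma_m\le\frac1m\sum_{i<m}(1+\kappa)^i$.
\item[(ii)] If all $r_i\ge r_*>0$, then $\Gamma(r)\ge\max\{1,\kappa r_*((1+\kappa)r_*)^{m-2}/m\}$.
\item[(iii)] If $\sigma<1$ and \eqref{eq:short} holds, then $\Gamma(r)$ is at most the value in \eqref{eq:cases}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The feasible set grows with $r$. Feasibility gives $u_i,s_i\le1+v_i$, and hence $1+v_i\le(1+\kappa)^i$.

(ii) The choice $u_i=1$, $s_i=v_i=0$ gives $\Gamma(r)\ge1$, which settles $m=1$. For $m\ge2$, take $v_i=\kappa r_*((1+\kappa)r_*)^{i-1}$ for $1\le i<m$. Take $s_0=1$, $s_i=v_i$ for $1\le i\le m-2$, and $u_{m-1}=v_{m-1}$. Set all other variables to zero.

(iii) For feasible numbers, the Cauchy--Schwarz inequality and \eqref{eq:short} give
\begin{equation}\label{eq:two}
\Big(\frac1m\sum_{i<m}u_i\Big)^2\le1+\frac1m\sum_{i<m}(v_i^2-s_i^2),\qquad
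v_{i+1}\le(1+\eta_i)\big((1-\mu)v_i+\mu\theta s_i\big).
\end{equation}

\emph{Case $\theta\le1/5$.} Here $\Sigma\le4$. We have $v_i\le\sum_{l<i}M_{il}s_l$ with $M_{il}=\kappa r_l\cdots r_{i-1}$. Each row sum and each column sum of $M$ has the form $\kappa(P_1+\dots+P_k)$, where $P_0=1$ and each $P_{l+1}$ is $P_l$ times a new factor $r_i$. Since $P_l\le1$, we have $(1+a)P_{l+1}\le P_l+\eta_i$. Summing gives $a(P_1+\dots+P_k)\le1+\Sigma$. So all row and column sums are at most $\theta(1+\Sigma)\le1$, and Schur's test gives $\|M\|\le1$. Thus $\sum_{i<m}v_i^2\le\sum_{i<m}s_i^2$, and $\Gamma(r)\le1$ by \eqref{eq:two}.

\emph{Case $\theta\le1$.} Put $E_i=(1-\mu)v_i^2+\mu\theta^2s_i^2$. By convexity, $v_{i+1}^2\le(1+\eta_i)^2E_i$. Since $s_i^2\le1+v_i^2$,
\[
E_0\le\mu,\qquad E_{i+1}\le\big(1-\mu(1-\theta^2)\big)(1+\eta_i)^2E_i+\mu.
\]
Summing the geometric series gives $\max_{i<m}E_i\le e^{2\Sigma}\mu m/\max\{1,\mu m(1-\theta^2)\}$. Next, $v_0=0$ and $\sum_i((1+\eta_i)^2-1)\le e^{2\Sigma}$, so
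\[
\sum_{i<m}v_i^2\le\sum_{i<m}v_{i+1}^2\le\sum_{i<m}E_i+e^{2\Sigma}\max_{i<m}E_i.
\]
Substituting the definition of $E_i$ gives $\mu\sum_{i<m}(v_i^2-s_i^2)\le e^{2\Sigma}\max_iE_i$. Now apply \eqref{eq:two}.

\emph{Case $\theta>1$.} From $s_i\le1+v_i$ we get $v_{i+1}\le(1+\eta_i)(\nu v_i+\mu\theta)$. Since $\nu-1=\mu(\theta-1)$, this gives $v_i\le e^\Sigma\theta\nu^i/(\theta-1)$. Sum the inequalities $u_i\le1+v_i$.
\end{proof}

We can now prove the theorem. For either choice of $(\Gamma,t_0)$, Lemmas \ref{lem:proj} and \ref{lem:gain} show that Lemma \ref{lem:growth} applies at every step $t>t_0$. Since $\sum_{l=t}^N1/l\le\log(N/(t-1))$, Lemma \ref{lem:visit} applies with
\[
M_t=\infty\quad(t\le t_0),\qquad M_t=\frac{2cL_w}b\cdot\frac{N^\lambda}{(t-1)^{\lambda+1}}\quad(t>t_0).
\]
Writing $C=2cL_w^2N^\lambda/b$, we obtain
\[
\sum_t\min\{1,L_wM_t\}\le t_0+\int_0^\infty\min\{1,Cx^{-\lambda-1}\}\,dx=t_0+(1+1/\lambda)C^{1/(\lambda+1)}.
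\]
This is \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The loss records the samples of the first $k$ steps and compresses the record into one vector $y$ of norm about $1/k$. It then uses the attack to multiply $\|y\|$ by $1+\lambda/t$ at step $t$. If $k$ is a small multiple of $N^{\lambda/(\lambda+1)}$, then $y$ reaches constant size and lowers the loss of every recorded sample by a constant.

\paragraph{Tracks.}
One block of the perturbation will follow a prescribed orbit, whose position tells the loss which of the $m$ iterations is in progress.

A \emph{track} is a smooth function $f$ on $\{X\in\R^3:X_3\ge0\}$ with three properties.
\begin{itemize}
\item It does not depend on $X_3$ when $X_3\le1/15$, and $\|\nabla f\|\ge1$ everywhere.
\item The orbit
\[
P_0=(0,0,1),\qquad P_{i+1}=r_i\big(P_i+a\nabla f(P_i)\big),\qquad r_i=1/\max\{1,\|P_i+a\nabla f(P_i)\|\}\qquad(i<m)
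\]
has positive third coordinates, and $\|\nabla f(P_i)\|=1$ for $i<m$.
\item The first coordinates of $P_0,\dots,P_{m-1}$ are distinct.
\end{itemize}
For $q=(q^{(1)},q^{(2)},q')\in\R^{2+d}$, write $[q]=(q^{(1)},q^{(2)},\|q'\|)$ and $\hat f(q)=f([q])$. Then $\hat f$ is smooth and $\|\nabla\hat f\|=\|\nabla f\|$. Its Hessian consists of the blocks $\nabla^2f$ and $(\partial_3f/\|q'\|)I$. We call a track \emph{admissible} if
\begin{equation}\label{eq:adm}
\sup\|\nabla\hat f\|<\psi\min\{L,1/(2\varepsilon)\},\qquad\sup\|\nabla^2\hat f\|<\theta,
\end{equation}
where the suprema are over all $d$ and all $\|q\|\le1$.

\begin{lemma}\label{lem:track}
If $\psi>\max\{1/L,2\varepsilon\}$, there is an admissible track with all $r_i\ge1/(1+a)$. If \eqref{eq:large} holds with a large enough absolute constant $K$, there is one with all $r_i=1$.
\end{lemma}
\begin{proof}
For the first claim take $f(X)=X_1$. The orbit stays on the unit circle in the $(X_1,X_3)$-plane, and $X_1/X_3$ strictly increases along it.

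For the second claim, we first construct a smooth $F:\R^3\to\R$ and $M\ge1$ such that
\[
\|\nabla F\|\ge1\text{ everywhere},\qquad F(X)=MX_2\text{ for }\|X\|\ge1,\qquad\nabla F=e_1\text{ near }0.
\]
Let $U(s)$ be a smooth path of rotations, equal to the identity for $s\ge1$ and to a fixed rotation taking $e_1$ to $e_2$ for $s\le1/2$. The map $X\mapsto U(\|X\|)X$ is a diffeomorphism, so its second coordinate has no critical point. This coordinate equals $X_2$ outside the unit ball and $X_1$ on the ball of radius $1/2$. Multiply it by an $M\ge1$ that makes its gradient norm at least $1$. Then subtract $(M-1)F_1(X_1)F_2(X_2,X_3)$. Here $F_1,F_2$ are smooth with small supports, $F_1'\le1$, $0\le F_2\le1$, and near the origin $F_1(X_1)=X_1$ and $F_2=1$. On the support of this correction $\partial_1F\ge1$, so $F$ has the required properties.

For a small angle $\varphi>0$, put
\[
\omega_0=(\tfrac45,0,-\tfrac35),\qquad\omega_1=-\omega_0\cos\varphi-(\tfrac35,0,\tfrac45)\sin\varphi,\qquad P_1=P_0+a\omega_0.
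\]
For $l=0,1$, let $U_l$ be the rotation that fixes $e_2$ and takes $\omega_l$ to $e_1$. Define $f(X)=\frac a3F(\frac3aU_l(X-P_l))$ on the ball of radius $a/3$ around $P_l$, and $f(X)=MX_2$ elsewhere. The two balls are disjoint and lie in $\{X_3\ge1/15\}$. The pieces agree smoothly, and $\nabla f=\omega_l$ near $P_l$.

Let $D=a(\omega_0+\omega_1)=-a\varphi(\frac35,0,\frac45)+O(\varphi^2)$, and note that $\|P_1\|^2=1-6a/5+a^2<1$. For small enough $\varphi$, the points $P_l+jD$ with $0\le j\le m$ lie in the unit ball and in the region where $\nabla f=\omega_l$. Their first coordinates are distinct. Hence the orbit is $P_{2j+l}=P_l+jD$, and all $r_i=1$. Finally, $\|\nabla\hat f\|\le C$ and $\|\nabla^2\hat f\|\le C/a$ for an absolute constant $C$, so \eqref{eq:large} implies \eqref{eq:adm}.
\end{proof}

By Lemmas \ref{lem:gain}(ii) and \ref{lem:track}, it suffices to prove the lower bound for a fixed admissible track and a fixed $\lambda<\beta c\,\Gamma(r)$. The construction uses three further integers $k,J,d$. From now on, constants may depend on the parameters, on $\lambda$ and on the track, but never on $N,n,k,J,d$.

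\paragraph{The loss.}
Take a maximizer in Definition \ref{def:gain}. By increasing the $v_i$, we may assume that their recursion holds with equality. Scale all variables by a factor slightly below $1$, which makes the quadratic constraints strict. Then recompute the $v_i$ with $\kappa'=\kappa/(1+\xi)$ in place of $\kappa$. For small $\xi>0$, the function $(1+\xi)\hat f$ still satisfies \eqref{eq:adm}, and
\[
v_0=0,\qquad v_{i+1}=r_i(v_i+\kappa's_i),\qquad u_i^2+s_i^2<1+v_i^2,\qquad\lambda':=\frac{\beta c}m\sum_{i<m}u_i>\lambda.
\]
So there are symmetric $2\times2$ matrices $H_i$, multiples of reflections, with
\begin{equation}\label{eq:H}
\|H_i\|<1,\qquad H_i\binom1{v_i}=\binom{-u_i}{s_i}.
\end{equation}

Let $\mathcal D$ be uniform on $\{1,\dots,J\}$, and let $\mathcal Y=(\R^2)^{\otimes J}$. The variables are
\[
w=(\tau,x,y)\in\R\times\R^J\times\mathcal Y,\qquad\delta=(p,q)\in\mathcal Y\times\R^{2+d}.
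\]
The coordinate $\tau$ acts as a clock. We need the following smooth ingredients.
\begin{itemize}
\item \emph{Gates} $\phi_1,\phi_2,\phi_3:\R\to[0,1]$. The gate $\phi_1$ is $1$ for $\tau\le1$ and $0$ for $\tau\ge2$. The gate $\phi_2$ is $1$ on $[3,4]$ and $0$ outside $(2,5)$. The gate $\phi_3$ is $0$ for $\tau\le5$ and $1$ for $\tau\ge6$. Put $C_1=2+\sum_l\sup|\phi_l'|$.
\item \emph{A clock potential} $\zeta$. Its derivative has compact support, is nonnegative on $[0,\infty)$, and equals $C_1\tau$ on $[0,6]$.
\item \emph{An encoder} $\Psi(x)=\bigotimes_{z=1}^J(\cos\vartheta(x_z),\sin\vartheta(x_z))$, where $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=\pi/2$ on $[1,\infty)$. Let $\Pi_z$ be the orthogonal projection of $\mathcal Y$ that projects the $z$-th factor onto $(0,1)$. These projections commute. Let $\Phi(y)=y/\sqrt{1+\|y\|^2}$.
\item \emph{Bumps} $\chi_0,\dots,\chi_{m-1}:\R\to[0,1]$ with disjoint supports, where $\chi_i=1$ near the first coordinate of $\varepsilon P_i$.
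\item \emph{Truncated quadratic forms} in $Z=(y,p)$,
\[
Q_i(Z)=\tfrac\beta2\langle Z,(H_i\otimes I)Z\rangle\,\chi\big(\iota\log(\|Z\|/\ell)\big),\qquad Q_i(0)=0.
\]
Here $\chi:\R\to[0,1]$ is $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, and $\iota,\ell\in(0,1]$.
\end{itemize}
For $\gamma\in(0,1]$, put $\varsigma=\gamma c/(mbk)$. We take $k$ large, so $\varsigma\le1$. Define
\begin{align*}
G(w;z)&=\zeta(\tau)+\phi_1(\tau)\tanh x_z+\phi_2(\tau)\,\varsigma^2\big\langle\Psi(x/\varsigma),\Phi(y/\varsigma)\big\rangle+\phi_3(\tau)\frac{\|\Pi_zy\|^2}{1+\|\Pi_zy\|^2},\\
h(w,\delta;z)&=\frac12+\frac{(1+\xi)\varepsilon}\psi\big(\hat f(q/\varepsilon)-\hat f(0)\big)+\phi_3(\tau)\sum_{i<m}\chi_i(q^{(1)})Q_i(y,p)-\gamma G(w;z).
\end{align*}

\begin{lemma}\label{lem:valid}
The constants $\iota,\gamma,\ell$ can be chosen so that Assumptions \ref{a1} and \ref{a2} hold, $\|\nabla_\delta h\|\ge1/\psi$ on $W\times\Delta$, $2\gamma c<\lambda'-\lambda$, and
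\begin{equation}\label{eq:clock}
-\partial_\tau h=\gamma C_1\tau\ \text{ on }[0,1],\qquad
\gamma\le-\partial_\tau h\le7C_1\gamma\ \text{ on }[1,6],\qquad
-\partial_\tau h\ge0\ \text{ on }[6,\infty).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi_j$ be $\Psi$ with its $j$-th factor rotated by $\pi/2$, and let $\Psi_{jl}$ be $\Psi$ with the factors $j<l$ both rotated. The vectors $\Psi,\Psi_j,\Psi_{jl}$ are orthonormal. Write $\vartheta_j'=\vartheta'(x_j)$ and $\vartheta''_j=\vartheta''(x_j)$. In a direction $e\in\R^J$,
\begin{align}
D\Psi[e]&=\sum_j\vartheta'_je_j\Psi_j,\label{eq:DPsi}\\
D^2\Psi[e,e]&=\sum_j\vartheta''_je_j^2\Psi_j-\sum_j(\vartheta_j'e_j)^2\Psi+2\sum_{j<l}\vartheta_j'\vartheta_l'e_je_l\Psi_{jl}.\notag
\end{align}
These have norms $O(\|e\|)$ and $O(\|e\|^2)$, uniformly in $J$. The map $\Phi$ and its first two derivatives are also bounded uniformly in the dimension. Since $\varsigma\le1$, the value, gradient and Hessian of $G$ are bounded by an absolute constant.

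The cutoff in $Q_i$ has gradient $O(\iota/\|Z\|)$ and Hessian $O(\iota/\|Z\|^2)$. Therefore $\|\nabla^2Q_i\|\le\beta(\|H_i\|+O(\iota))$ for every $\ell$. Fix $\iota$ so that this bound is below $\beta$. Since $Q_i$ vanishes for $\|Z\|\ge\ell$, we also have $|Q_i|=O(\ell^2)$ and $\|\nabla Q_i\|=O(\ell)$.

Up to an error $O(\gamma+\ell)$, the Hessian of $h$ is thus block diagonal, with one block in $q$ and one in $(y,p)$. By \eqref{eq:adm} and the choice of $\iota$, both blocks have norm at most a constant smaller than $\beta$. Furthermore, with $g_{\max}=(1+\xi)\sup\|\nabla\hat f\|/\psi<\min\{L,1/(2\varepsilon)\}$,
\begin{align*}
|h-\tfrac12|&\le\varepsilon g_{\max}+O(\gamma+\ell),&\|\nabla h\|&\le g_{\max}+O(\gamma+\ell),\\
\|\nabla_wh\|&=O(\gamma+\ell),&\|\nabla_qh\|&\ge(1+\xi)/\psi-O(\ell^2).
\end{align*}
So all claims except \eqref{eq:clock} hold when $\gamma$ and $\ell$ are small. Fix $\gamma$, and then take $\ell$ so small that also $\sup|\phi_3'|\max_i\sup|Q_i|\le\gamma$. Each gate in $G$ multiplies a term bounded by $1$, and the gates are constant on either side of $[1,6]$. The choice of $C_1$ now gives \eqref{eq:clock}.
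\end{proof}

\paragraph{The ideal run.}
Start from $x=0$, $y=0$ and $\tau=\prod_{t\le k}(1+\gamma C_1c/(mt))^{-m}$. By \eqref{eq:clock}, $\tau$ never decreases, and it equals $1$ at the end of step $k$.

We first study the \emph{ideal run}, in which every perturbation is initialized with $p=0$ and $[q]=\varepsilon P_0$. Since $\nabla_\delta h$ does not depend on $z$, all samples in a mini-batch then share the same $p$ and $[q]$.

\begin{lemma}[Amplification Lemma]\label{lem:amp}
There are constants $C_2,\varrho,k_0>0$ such that the following hold in the ideal run.
\begin{enumerate}
\item[(i)] Suppose that $\tau\ge5$, $p=0$ and $y=y_0$ at some point of step $t$. Then $\|(y,p)\|\le C_2\|y_0\|$ and $\|y-y_0\|\le C_2\|y_0\|/t$ for the rest of that step.
\item[(ii)] A step $t\ge k_0$ that starts with $\tau\ge6$ and $\|y\|\le\varrho$ multiplies $\|y\|$ by at least $1+\lambda/t$.
\end{enumerate}
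\end{lemma}
\begin{proof}
(i) For $\tau\ge5$ we have $\|\nabla_{(y,p)}h\|\le(\beta+2\gamma)\|(y,p)\|$. Normalization multiplies $\nabla_ph$ by at most $\psi$, and the projection only shrinks $p$. So each of the at most $m$ iterations multiplies $\|(y,p)\|$ by at most a constant. The second bound follows because the weight step sizes sum to at most $c/t$.

(ii) Let $y_i,p_i,q_i$ be the iterates within the step, and let $Y=\|y_0\|$. The symbol $o(\cdot)$ refers to $Y\to0$ and $t\to\infty$. It is uniform in $k,J,d$, because all derivative bounds are. We show by induction that
\[
p_i=v_iy_0+o(Y),\qquad[q_i]=\varepsilon P_i+o(1).
\]
This holds for $i=0$. Suppose it holds for some $i<m$. Near the current point, $\chi_i=1$, the other bumps vanish, and the cutoff in $Q_i$ equals $1$. By (i), $y_i=y_0+o(Y)$. So \eqref{eq:H} gives
\[
\nabla_ph=\beta s_iy_0+o(Y),\qquad
\nabla_qh=\frac{1+\xi}\psi\nabla\hat f(q_i/\varepsilon),\qquad
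\|\nabla_yh+\beta u_iy_0\|\le2\gamma Y+o(Y).
\]
Hence $\|\nabla_\delta h\|=(1+\xi)/\psi+o(1)$, and the projection multiplies by $r_i+o(1)$. It follows that $[q_{i+1}]=\varepsilon P_{i+1}+o(1)$ and $p_{i+1}=r_i(v_i+\kappa's_i)y_0+o(Y)$, which completes the induction. Summing the $m$ weight updates,
\[
\|y_m\|\ge\Big(1+\frac{\lambda'-2\gamma c-o(1)}t\Big)Y.
\]
Since $\lambda'-2\gamma c>\lambda$, the claim follows.
\end{proof}

Let $S_k$ be the set of samples drawn in the first $k$ steps, and define the subspace
\[
\mathcal V=\{y\in\mathcal Y:\ \Pi_zy=y\text{ for all }z\in S_k,\ \ \Pi_zy=0\text{ for all }z\notin S\}.
\]

\begin{lemma}[Memorization Lemma]\label{lem:mem}
There are constants $c_1>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $k=\lfloor c_1N^{\lambda/(\lambda+1)}\rfloor$. For every dataset and every sequence of mini-batches, the ideal run ends with $\tau\ge6$, $y\in\mathcal V$ and $\|y\|\ge\varrho/2$.
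\end{lemma}
\begin{proof}
By \eqref{eq:clock}, there is an integer constant $C_3$ such that $\tau\ge6$ after step $C_3k$. We choose $c_1$ below. Given $c_1$, we take $N_0$ so large that $k\ge\max\{k_0,2C_2,14C_1\gamma c\}$ and $C_3k\le N$.

\emph{Recording: iterations that start with $\tau\le2$.} Here $y$ and $p$ stay zero. The coordinates of $x$ do not decrease, and $x_z=0$ for $z\notin S$. The first iteration that uses a sample $z\in S_k$ has $\phi_1=1$ and $x_z=0$. It raises $x_z$ to at least $\gamma c/(mbk)=\varsigma$. So at the end of this phase, the unit vector $\Psi_*=\Psi(x/\varsigma)$ lies in $\mathcal V$.

\emph{Encoding: iterations that start with $2<\tau\le5$.} Here $p$ stays zero. By induction, $x$ stays fixed and $y=\varsigma\eta\Psi_*$ for some $\eta\ge0$. Indeed, at such a point \eqref{eq:DPsi} gives $\nabla_xG=0$, and the update of $y$ is
\[
\eta\leftarrow\eta+\alpha_{w,t}\,\gamma\,\phi_2(\tau)(1+\eta^2)^{-3/2}.
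\]
An iteration advances $\tau$ by at most $1/2$. So the iterations that start in $[3,4]$ advance it by at least $1/2$ in total, and their step sizes sum to at least $1/(14C_1\gamma)$. The phase therefore ends with $\eta\ge\min\{1,2^{-3/2}/(14C_1)\}\ge1/(40C_1)$.

\emph{Amplifying: iterations that start with $\tau>5$.} Now $\nabla_yh$ and $\nabla_ph$ are linear combinations of $y$, $p$ and $\Pi_zy$. Every $\Pi_z$ preserves $\mathcal V$, so $y$ and $p$ stay in $\mathcal V$. By Lemma \ref{lem:amp}(i), after step $C_3k$ we have
\[
\|y\|\ge\frac{\varsigma}{40C_1}\prod_{k<t\le C_3k}\Big(1-\frac{C_2}t\Big)\ge\frac{c_2}k
\]
for a constant $c_2>0$. Suppose that $\|y\|\le\varrho$ after each of the steps $C_3k,\dots,N$. Then Lemma \ref{lem:amp}(ii) gives
\[
\varrho\ge\frac{c_2}k\prod_{C_3k<t\le N}\Big(1+\frac\lambda t\Big)\ge c_3\frac{N^\lambda}{k^{\lambda+1}}\ge c_3c_1^{-\lambda-1},
\]
where $c_3>0$ does not depend on $c_1$. We choose $c_1$ small enough to make this false. So $\|y\|>\varrho$ after one of these steps. From then on, a step that starts with $\|y\|\le\varrho$ does not decrease $\|y\|$, and by (i) no step shrinks it by more than half. Hence $\|y\|\ge\varrho/2$ at the end.
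\end{proof}

\paragraph{The generalization gap.}
The sample enters $h$ only through $G$, which does not depend on $\delta$. Therefore, for every $w$,
\begin{equation}\label{eq:gap}
R(w)-R_S(w)=\gamma\Big(\frac1n\sum_{j=1}^nG(w;z_j)-\E_{z\sim\mathcal D}G(w;z)\Big).
\end{equation}
At the end of the ideal run, the part of $G$ that depends on $z$ is $\|\Pi_zy\|^2/(1+\|\Pi_zy\|^2)\in[0,1]$. By Lemma \ref{lem:mem}, it vanishes for $z\notin S$ and is at least $c_4:=\varrho^2/(4+\varrho^2)$ for $z\in S_k$. Each index is drawn in the first $k$ steps with probability $1-(1-b/n)^k\ge\frac12\min\{1,k/n\}$. So the expected gap of the ideal run is at least
\[
\gamma\Big(\frac{c_4}2\min\{1,k/n\}-\frac nJ\Big)\ge\frac{\gamma c_4}4\min\{1,k/n\},
\]
once we fix $J\ge4n^2/c_4$.

It remains to restore the uniform initialization. Keep $N,n,k,J$ fixed and let $d\to\infty$. For a uniform point $(p,q)\in\Delta$, the pair $(p,[q])$ converges in probability to $(0,\varepsilon P_0)$. The updates of $w$ and of the pairs $(p,[q])$ are functions of these variables alone and do not depend on $d$. They are continuous, because $\|\nabla_\delta h\|\ge1/\psi$. The right side of \eqref{eq:gap} is bounded, continuous in $w$, and independent of $d$. There are finitely many datasets, mini-batch sequences and initial perturbations to consider. By bounded convergence, $\gen(\free)$ tends to the expected gap of the ideal run. For a large finite $d$ we thus have
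\[
\gen(\free)\ge\frac{\gamma c_4}8\min\{1,k/n\}\ge c_0\min\big\{1,N^{\frac\lambda{\lambda+1}}/n\big\}.
\]
This proves Theorem \ref{thm:lower}. \qed

\end{document}
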